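# The Exact Threshold and Rate of Over-smoothing in BERT

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi et al. (2022) bound the factor by which a BERT block changes the distance of its tokens from the subspace of identical tokens. Their bound gives a sufficient condition for over-smoothing. We replace it by exact conditions, for the full block with token-wise layer normalization. First, we find the optimal threshold in terms of weight norms. In particular, $h$ heads with value and output projections of norm one amplify token differences at worst-case rate exactly $\sqrt h$, and ordinary dot-product attention shows that this is sharp. Second, for any given weights and depth, the best constant near a collapsed trajectory, over all sequence lengths and admissible attention matrices, is the value of a semidefinite program. Third, for shared weights, the worst-case rate of over-smoothing equals an $L_1$ joint spectral radius.

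## 1 Introduction

Transformers (Vaswani et al., 2017) such as BERT (Devlin et al., 2019) and ALBERT (Lan et al., 2020) repeatedly average token representations. In a deep stack the tokens can become indistinguishable, a phenomenon called over-smoothing or rank collapse (Dong et al., 2021).

Shi et al. (2022) studied it through the distance $d_{\mathcal M}$ to the matrices with identical rows. Their main theorem states that

$$d_{\mathcal M}(H_{l+1})\le v\,d_{\mathcal M}(H_l),\qquad v=\frac{(1+s^2)(1+\sqrt\lambda\,hs)}{\sigma_1\sigma_2}.\tag{1}$$

Here $s$ bounds the weight norms, $h$ is the number of heads, $\lambda$ is a spectral parameter of the attention matrices, and $\sigma_1,\sigma_2$ are the smallest standard deviations in the two layer normalizations. They remark that over-smoothing may also occur when $v\ge1$. We determine how far the condition $v<1$ can be relaxed.

We make three contributions.

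*(i)* We find the optimal threshold for $\sigma_1\sigma_2$ (Theorem 4). The term $\sqrt\lambda hs$ becomes $hs\sqrt{\min\{1,\lambda\}}$. In terms of the product $\kappa$ of the norms of the full value and output projections, it becomes $\kappa\sqrt{\min\{h,\lambda\}}$. Vanilla BERT stacks show that neither can be lowered.

*(ii)* We extend (1) to matrix inequalities valid for all inputs. For every choice of weights, every depth and every $\lambda>0$, they give the best possible constant near a smooth collapsed trajectory (Theorem 5).

*(iii)* For a shared block that over-smooths uniformly, we compute the exact rate in the worst case over all inputs and attention matrices (Theorem 6).

Most of the work lies in the lower bounds, which construct extremal attention patterns.

## 2 Related Work

### 2.1 Transformer Block and Layer Normalization

Tokens are the rows of $X\in\mathbb R^{n\times d}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\mathbf 1$ for the all-ones column. "Stochastic" means row-stochastic. A block first computes

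$$Z=X+\mathrm{MH}(X)+\mathbf 1b,\qquad \mathrm{MH}(X)=\sum_{k=1}^hA_kXW_k,\qquad W_k=W_k^VW_k^{O\top},$$

where $W_k^V,W_k^O\in\mathbb R^{d\times d_h}$ and $d=hd_h$. The full projections are $W^V=[W_1^V,\dots,W_h^V]$ and $W^O=[W_1^O,\dots,W_h^O]$. The attention matrices are

$$A_k=\mathrm{softmax}\big(XW_k^Q(XW_k^K)^\top+B_k\big).$$

The term $B_k$ is a position bias or mask, and a block is *vanilla* if every $B_k=0$. Any stochastic matrix arises from a suitable $B_k$. The proof of (1) uses only that $A_k$ is stochastic, and so do our upper bounds.

The block then applies $\Phi=\mathrm{LN}_2\circ\mathrm{FF}\circ\mathrm{LN}_1$ to each row of $Z$, where

$$\mathrm{FF}(x)=x+\mathrm{ReLU}(xF_1+b_1)F_2+b_2,$$

$$\mathrm{LN}(z)=\gamma\odot\frac{z^\circ}{\sigma(z)}+\beta,\qquad \sigma(z)^2=\frac{|z^\circ|^2}{d}+\epsilon .$$

Here $z^\circ$ is $z$ minus the mean of its coordinates, and $\epsilon>0$ is fixed. Thus $\Phi$ is bounded and Lipschitz, and it is smooth wherever no ReLU input vanishes. Block $l$ maps $H_l$ through $Z_l$ to $H_{l+1}$.

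### 2.2 Over-smoothing

**Norm bounds.** Dong et al. (2021) expand attention networks into paths and prove collapse for pure attention. Like (1), the multi-head smoothing bound of Wang et al. (2022) is linear in $h$. Among Lipschitz bounds, Dasoulas et al. (2021) combine heads by a root sum of squares. Emadi (2026) removes the sequence length by using the largest row norm, and adds up the heads. Rola (2026) characterizes equality in the Dobrushin bound for attention rollout, which leaves out values, feed-forward layers and normalization.

**Dynamics.** Wu et al. (2023) study attention on graphs through the joint spectral radius of the aggregation matrices. Wu et al. (2024) treat token-wise normalization for one head without skip connections. Altafini (2026) analyzes consensus for fixed query and key weights. There attention becomes uniform, and the heads enter through $\sum_kW_k$. Random weights are studied by Fedorov et al. (2026) and Agazzi et al. (2026). To our knowledge, the optimal constant for the full multi-head block has not been determined before.

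**Borrowed tools.** Our matrix inequalities follow the factorization of completely bounded maps (Paulsen, 2002). Their exactness parallels results in robust control for time-varying uncertainty (Khammash and Pearson, 1991; Shamma, 1994). Semidefinite Lipschitz certificates for neural networks appear in Fazlyab et al. (2019). Invariant convex bodies for the $L_p$ joint spectral radius are due to Protasov (1997). The additional step here is to realize the extremal objects of these theories by stochastic matrices on finitely many tokens.

## 3 Is the Known Threshold Tight?

**Definition 1.** Let $\mathcal M=\{\mathbf 1x:x\in\mathbb R^{1\times d}\}$ and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. For $X$ with rows $x_i$ and a stochastic matrix $A$, set

$$d_{\mathcal M}(X)=\|\Pi X\|_F,\qquad \operatorname{diam}(X)=\max_{i,j}|x_i-x_j|,\qquad \lambda(A)=\|\Pi A\|^2 .$$

The parameter $\lambda$ in (1) bounds every $\lambda(A_k)$. We will use the elementary relations

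$$d_{\mathcal M}(X)^2=\frac1n\sum_{i<j}|x_i-x_j|^2,\qquad \frac{\operatorname{diam}(X)}{\sqrt2}\le d_{\mathcal M}(X)\le\sqrt{\frac n2}\operatorname{diam}(X).\tag{2}$$

The value $\lambda(A)$ can be large. If half of the tokens attend to one token and half to another, it equals $n/2$. Table 1 shows the effect for orthogonal $W^V$ and $W^O$, with $s=1$, $h=12$ and $\lambda=256$, a value reached at length 512. Its middle rows carry over to our setting the way the cited papers combine heads.

*Table 1: Bounds on the rate per layer of attention plus its skip connection.*

| Method | Formula | Value |
|---|---|---|
| Shi et al. (2022) | $1+h\sqrt\lambda$ | 193 |
| Root sum of squares, as in Dasoulas et al. (2021) | $1+\sqrt{h\lambda}$ | 56.4 |
| Largest row, as in Emadi (2026) | $1+h$ | 13 |
| Theorem 4 (optimal) | $1+\sqrt{\min\{h,\lambda\}}$ | 4.46 |

There are two further issues. A bound in terms of norms cannot see how the weights of different heads and layers are aligned. Also, the proof of (1) models layer normalization as one affine map common to all tokens, whereas each token is divided by its own standard deviation. We address both.

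## 4 Relationship between Self-Attention and Geometry

This section gives the two lemmas behind our lower bounds for given weights. All proofs are in Appendix A.

### 4.1 Attention Matrices vs Orthogonal Matrices

Since attention matrices are nonnegative, one might expect them to obey better inequalities than general matrices of the same norm. On long sequences, however, they can imitate all rotations on one common subspace.

**Lemma 1.** Let $m\ge2$ and $\lambda,\eta>0$. There are $n$ and $E\in\mathbb R^{n\times m}$ with $\mathbf 1^\top E=0$ and $\|E^\top E-I\|\le\eta$ such that the following holds. For every orthogonal $U\in\mathbb R^{m\times m}$, some stochastic matrix $A$ with positive entries satisfies

$$\lambda(A)\le\lambda,\qquad \|AE-\sqrt\lambda\,EU\|\le\eta .$$

### 4.2 Multi-Head Attention vs Minkowski Sums

Each head chooses its own point in the convex hull of the tokens, so the possible outputs form a Minkowski sum. The following quantity measures the growth of such sums.

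**Definition 2.** For $M_0,\dots,M_h\in\mathbb R^{d\times d}$, write $M_w=M_{w_1}\cdots M_{w_L}$ and set

$$\rho(M_0,\dots,M_h)=\lim_{L\to\infty}\Big(\sum_{w\in\{0,\dots,h\}^L}\|M_w\|\Big)^{1/L}.$$

The limit exists by submultiplicativity. It is $h+1$ times the $L_1$ joint spectral radius in the normalization of Protasov (1997).

**Lemma 2.** Let $\rho=\rho(M_0,\dots,M_h)$.

(a) For every $t>\rho$ there is a norm $N$ such that $N(\sum_{k=0}^hy_kM_k)\le t\max_kN(y_k)$ for all $y_0,\dots,y_h$.

(b) For every $0<r<\rho$ there are $n,m$ and stochastic $n\times n$ matrices $A_{l,k}$ such that the composition of the maps

$$X\mapsto XM_0+\sum_{k=1}^hA_{l,k}XM_k,\qquad l=0,\dots,m-1,$$

has spectral radius at least $r^m$.

The number of paths $w$ grows exponentially with depth. Part (b) says that a fixed number of tokens nevertheless sustains almost the full growth rate forever.

## 5 Over-smoothing in BERT

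### 5.1 The Optimal Threshold

**Lemma 3.** Suppose $\lambda(A_k)\le\lambda$ for all $k$, and put $\alpha=\sum_k\|W_k\|$ and $\kappa=\|W^V\|\|W^O\|$. Then

$$|\mathrm{LN}(z)-\mathrm{LN}(z')|\le\frac{\|\gamma\|_\infty\,|z-z'|}{\sqrt{\sigma(z)\sigma(z')}},\tag{3}$$

$$d_{\mathcal M}(\mathrm{MH}(X))\le\sqrt\lambda\,\min\{\alpha,\kappa\}\,d_{\mathcal M}(X),\tag{4}$$

$$\operatorname{diam}(\mathrm{MH}(X))\le\min\{\alpha,\sqrt h\,\kappa\}\operatorname{diam}(X).\tag{5}$$

Fix $s,\kappa,\lambda>0$ and $\sigma_1,\sigma_2>0$. Call a stack together with its input *admissible* if, in every block:

- $\|F_1\|,\|F_2\|\le s$ and $\lambda(A_k)\le\lambda$;
- every row $z$ entering $\mathrm{LN}_j$ has $\sigma(z)\ge\sigma_j\|\gamma\|_\infty$, where $\gamma$ is the gain of $\mathrm{LN}_j$;
- the value weights obey one of the following bounds, chosen once for the whole stack.

The choice of bound determines a number $a$:

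$$\begin{aligned}
\text{(S)}\quad&\|W_k\|\le s\text{ for all }k,&\qquad a&=hs\sqrt{\min\{1,\lambda\}};\\
\text{(K)}\quad&\|W^V\|\|W^O\|\le\kappa,&\qquad a&=\kappa\sqrt{\min\{h,\lambda\}}.
\end{aligned}$$

With unit gains, case (S) consists of the bounds used in the proof of (1).

**Theorem 4.** Let $v_*=(1+s^2)(1+a)/(\sigma_1\sigma_2)$.

(i) Every admissible stack satisfies

$$d_{\mathcal M}(H_L)\le\sqrt n\;v_*^L\,d_{\mathcal M}(H_0).$$

The factor $\sqrt n$ can be omitted if $\lambda\le1$ in case (S), or $\lambda\le h$ in case (K).

(ii) Suppose $d_h\ge4$, the feed-forward width is at least $2h$, and $\sigma_1,\sigma_2>\sqrt\epsilon$. Then there is an infinite admissible vanilla stack, on at most $\max\{2,h^2\}$ tokens, with

$$d_{\mathcal M}(H_L)\ge\tfrac12\min\{1,v_*\}^L\,d_{\mathcal M}(H_0)>0\qquad\text{for all }L.$$

If $v_*>1$, some admissible vanilla block has a fixed point outside $\mathcal M$.

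Under the assumptions of (ii), all admissible stacks therefore over-smooth **if and only if**

$$\sigma_1\sigma_2>(1+s^2)(1+a).$$

**Remark.** The proof also gives (1) for token-wise normalization, with $hs$ replaced by $\min\{\sum_k\|W_k\|,\|W^V\|\|W^O\|\}$. In case (K) the number of heads is irrelevant as long as $\lambda\le h$.

### 5.2 The Optimal Constant for Given Weights

To use the weights themselves, we let each layer have its own metric. For $P\succeq0$ write $|x|_P^2=xPx^\top$. Let $\mathbf W_l\in\mathbb R^{(h+1)d\times d}$ be the vertical stack of $I,W_{l,1},\dots,W_{l,h}$. For $c\ge0$ and positive semidefinite $d\times d$ matrices $P_l,R_l,Q_{l,k}$, consider the conditions

$$\begin{gathered}
\mathbf W_lR_l\mathbf W_l^\top\preceq\operatorname{diag}(Q_{l,0},\dots,Q_{l,h}),\qquad P_l=Q_{l,0}+\lambda\sum_{k=1}^hQ_{l,k}\qquad(0\le l<L),\\
P_0\preceq c^2I,\qquad P_L=I .
\end{gathered}\tag{6}$$

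An input $\mathbf 1u_0$ produces a *collapsed trajectory* $H_l=\mathbf 1u_l$, $Z_l=\mathbf 1z_l$, which does not depend on the attention matrices. Call it *smooth* if each $\Phi_l$ is $C^1$ near $z_l$. We then define $J_l$ by $\Phi_l(z_l+y)=u_{l+1}+yJ_l+o(|y|)$.

**Theorem 5.** Fix $L\ge1$, $\lambda>0$, and all parameters other than those that determine the attention matrices.

(i) Suppose that (6) holds and $\lambda(A_{l,k})\le\lambda$ for all $l,k$. Suppose also that $|\Phi_l(z)-\Phi_l(z')|_{P_{l+1}}\le|z-z'|_{R_l}$ for all rows $z,z'$ of each $Z_l$. Then $d_{\mathcal M}(H_L)\le c\,d_{\mathcal M}(H_0)$.

(ii) Given a smooth collapsed trajectory, let $V_L$ be the infimum of $c$ subject to (6) with $R_l=J_lP_{l+1}J_l^\top$. Then

$$\lim_{\delta\downarrow0}\ \sup\frac{d_{\mathcal M}(H_L)}{d_{\mathcal M}(H_0)}=V_L .$$

The supremum is over all $n$, all $H_0\notin\mathcal M$ with rows within $\delta$ of $u_0$, and all stochastic $A_{l,k}$ with $\lambda(A_{l,k})\le\lambda$.

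The number $V_L^2$ is the value of a semidefinite program whose size does not involve $n$. Near the trajectory, the stack contracts $d_{\mathcal M}$ by a uniform factor below one if and only if $V_L<1$.

**Remark.** Bound (1) is the scalar case of (i). Indeed, take $L=1$, $\ell=(1+s^2)/(\sigma_1\sigma_2)$ and

$$R_0=\ell^2I,\qquad Q_{0,0}=\ell^2(1+\sqrt\lambda hs)I,\qquad Q_{0,k}=s\lambda^{-1/2}Q_{0,0}.$$

Then (6) holds with $c=v$ by the Cauchy–Schwarz inequality. By (ii), no bound valid for all lengths and all attention matrices with the given $\lambda$ can have a constant below $V_L$.

### 5.3 The Exact Rate for Shared Weights

Now let all blocks share $W_k$, $b$ and $\Phi$, as in ALBERT. The attention matrices are arbitrary stochastic matrices and may vary with the layer. Let $D_n(L)$ be the supremum of $d_{\mathcal M}(H_L)$ over all inputs of length $n$ and all attention matrices. We say that the block *over-smooths uniformly* if $D_n(L)\to0$ for every $n$.

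By Brouwer's theorem there is a point $u$ with $u=\Phi(z)$, where $z=u+\sum_kuW_k+b$.

**Theorem 6.** Suppose $\Phi$ is $C^1$ near $z$ with Jacobian $J$ at $z$, and let $\rho=\rho(J,W_1J,\dots,W_hJ)$.

(i) If $\rho<r<1$, there are $C,\delta>0$, independent of $n$ and of the attention matrices, such that $\operatorname{diam}(H_L)\le Cr^L\operatorname{diam}(H_0)$ whenever all rows of $H_0$ are within $\delta$ of $u$.

(ii) If $\rho>1$, there are $n$, $\delta_0>0$ and attention matrices for which inputs arbitrarily close to $\mathbf 1u$ reach $d_{\mathcal M}(H_L)\ge\delta_0$ at arbitrarily large depths.

(iii) If the block over-smooths uniformly, then $\rho\le1$ and

$$\sup_n\ \limsup_{L\to\infty}D_n(L)^{1/L}=\rho .$$

**Remark.** Part (iii) concerns all inputs, however far from $\mathcal M$. The gap between $\rho$ and $v$ can be arbitrarily large. For example, if the $W_k$ are strictly upper triangular and commute with $J$, only polynomially many paths are nonzero. Then $\rho$ is the spectral radius of $J$, whatever $h$ and $s$ are.

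## 6 Conclusion

We have determined the optimal threshold for over-smoothing under norm bounds, the optimal local constant for given weights, and the worst-case rate for shared weights.

All three are worst-case results in which query and key weights are not bounded. Theorem 4 is sharp for vanilla attention. The lower bounds in Theorems 5 and 6 choose attention through position biases or masks and may need long sequences. A trained model on natural text may smooth faster than these rates.

## A Proof

### A.1 Proof of Lemma 1

**Rotations.** We discretize the action of rotations on functions on the sphere, a standard device in ergodic theory (Ulam's method).

Let $\mu$ be the uniform probability measure on unit row vectors in $\mathbb R^m$. For a column $y$, define $(\iota y)(x)=\sqrt m\,xy$. Then $\iota$ is an isometry from $\mathbb R^m$ into the mean-zero functions of $L^2(\mu)$. The unitary operator $(T_Uf)(x)=f(xU)$ satisfies $T_U\iota=\iota U$.

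Partition the sphere into cells $\Omega_1,\dots,\Omega_{n_0}$ of equal measure. Define the isometry $C:\mathbb R^{n_0}\to L^2(\mu)$ by $Ce_i=\sqrt{n_0}\,1_{\Omega_i}$, so that $CC^*$ averages over cells.

For any $\xi>0$ we can arrange $\|CC^*\iota-\iota\|\le\xi$. To do so, start from a finite partition into sets of small diameter and cut each set into cells of measure $1/n_0$. Pool the remainders, whose total measure tends to zero as $n_0\to\infty$, and cut them into cells too.

Put $E_0=C^*\iota$ and $A_0=C^*T_UC$. The entries of $A_0$ are $n_0\,\mu\{x\in\Omega_i:xU\in\Omega_j\}$, so $A_0$ is stochastic. Also $\|A_0\|,\|E_0\|\le1$ and $\mathbf 1^\top E_0=0$. The two matrices

$$E_0^\top E_0-I=\iota^*(CC^*\iota-\iota),\qquad A_0E_0-E_0U=C^*T_U(CC^*\iota-\iota)$$

have norm at most $\xi$.

**The factor $\sqrt\lambda$.** Fix an integer $q>\max\{1,\lambda\}$ and take disjoint levels $0,\dots,D$ of sizes $q^0,\dots,q^D$. Let each point of level $j\ge1$ attend uniformly to level $j-1$, and let level $0$ attend uniformly to level $D$. If $\phi_j$ is the normalized indicator of level $j$, this stochastic matrix is

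$$S=\sqrt q\sum_{j=1}^D\phi_j\phi_{j-1}^\top+q^{-D/2}\phi_0\phi_D^\top .$$

Hence $\|S\|=\sqrt q$. The unit vector $f=(D+1)^{-1/2}\sum_j\phi_j$ satisfies $|Sf-\sqrt qf|\le\sqrt{q/(D+1)}$.

Set $\theta=\sqrt{\lambda/q}<1$, $n=n_0\sum_jq^j$ and

$$E=f\otimes E_0,\qquad A=\theta\,S\otimes A_0+(1-\theta)\mathbf 1\mathbf 1^\top/n .$$

Then $A$ is positive and stochastic, and $\|\Pi A\|\le\theta\sqrt q=\sqrt\lambda$. The matrix $E$ does not depend on $U$, and it satisfies $\mathbf 1^\top E=0$ and $E^\top E=E_0^\top E_0$. Finally, $AE=\theta\,Sf\otimes A_0E_0$ gives

$$\|AE-\sqrt\lambda EU\|\le\sqrt\lambda\big((D+1)^{-1/2}+\xi\big).$$

Take $D$ large and $\xi$ small. ∎

### A.2 Proof of Lemma 2

For a compact convex set $K$ of row vectors, let $\mathcal TK=\sum_{k=0}^hKM_k$ be the Minkowski sum. The map $\mathcal T$ is additive, positively homogeneous and continuous in the Hausdorff metric. If $\mathbb B$ is the unit ball, then $\mathcal T^j\mathbb B=\sum_{|w|=j}\mathbb BM_w$.

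**Part (a).** For $t>\rho$, the series $K_t=\sum_{j\ge0}t^{-j}\mathcal T^j\mathbb B$ converges to a symmetric convex body with

$$K_t=\mathbb B+t^{-1}\mathcal TK_t .\tag{7}$$

Thus $\mathcal TK_t\subseteq tK_t$, and we take the norm whose unit ball is $K_t$.

**An invariant set.** This step is a version of Protasov's theorem, proved here for completeness. Suppose $\rho>0$.

Mean width is Minkowski additive, and the mean width of $\mathbb BM$ is at least $c_d\|M\|$ for a constant $c_d>0$. Submultiplicativity gives $\sum_{|w|=j}\|M_w\|\ge\rho^j$. So the mean width of $K_t$, and hence its radius, tends to infinity as $t\downarrow\rho$.

Divide (7) by that radius and pass to a convergent subsequence by the Blaschke selection theorem. We obtain a symmetric compact convex set $K\ne\{0\}$ with $\mathcal TK=\rho K$.

**Part (b).** If $M_0$ has spectral radius at least $r$, take $n=2$, $m=1$ and uniform attention. On matrices with rows $x,-x$, the map is multiplication by $M_0$, and we are done.

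Otherwise rescale so that $\rho=1$. Then $r<1$, $(M_0/r)^m\to0$, and

$$K=KM_0+\sum_{k\ge1}KM_k.\tag{8}$$

Since $0\in K$, each $M_k$ preserves $\mathcal E=\operatorname{span}K$. Since $r<1$, there is a finite set $\mathcal P\subset K$ such that $K$ lies in the interior of $\operatorname{conv}(\mathcal P/r)$ relative to $\mathcal E$.

Iterating (8) $m$ times, write each $p\in\mathcal P$ as

$$p=p'M_0^m+\sum_{j=0}^{m-1}\sum_{k\ge1}y_{p,j,k}M_kM_0^j,\qquad p',\,y_{p,j,k}\in K.$$

Define points of $\mathcal E$ by

$$x_{p,0}=r^{-1}(p-p'M_0^m)\big(I-(M_0/r)^m\big)^{-1},$$

$$r\,x_{p,i+1}=x_{p,i}M_0+\sum_{k\ge1}r^{m-1-i}\,y_{p,m-1-i,k}\,M_k\qquad(0\le i<m).\tag{9}$$

Solving the recursion gives

$$x_{p,m}=x_{p,0}(M_0/r)^m+r^{-1}(p-p'M_0^m)=x_{p,0}.$$

As $m\to\infty$ we have $x_{p,0}\to p/r$. Fix $m$ so large that $K\subseteq\operatorname{conv}\{x_{p,0}:p\in\mathcal P\}$.

Let $X\neq0$ have rows $x_{p,i}$, indexed by $\mathcal P\times\mathbb Z_m$. Each $r^jy_{p,j,k}$ lies in $K$, so it is a convex combination of rows of $X$. Hence (9) reads

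$$XM_0+\sum_{k\ge1}A_kXM_k=rSX,$$

where the $A_k$ are stochastic and $S$ is the permutation matrix shifting $i$ by one.

Put $A_{l,k}=S^lA_kS^{-l}$. The $l$-th map sends $r^lS^lX$ to $r^{l+1}S^{l+1}X$. Since $S^m=I$, the composition has the eigenvalue $r^m$. ∎

### A.3 Proof of Lemma 3

Let $\hat z=(z^\circ,\sqrt{d\epsilon})$, so that $|\hat z|^2=d\sigma(z)^2$. With $\sigma=\sigma(z)$ and $\sigma'=\sigma(z')$, expanding the squares gives

$$|\hat z-\hat z'|^2=\sigma\sigma'\,|\hat z/\sigma-\hat z'/\sigma'|^2+d(\sigma-\sigma')^2 .$$

The left side is at most $|z-z'|^2$. Dropping the last term and the extra coordinate proves (3).

Since $A_k\mathbf 1=\mathbf 1$, we have $\Pi A_k=\Pi A_k\Pi$. The triangle inequality now gives (4) with $\alpha$. For $\kappa$, write $\mathrm{MH}(X)=[A_1XW_1^V,\dots,A_hXW_h^V]W^{O\top}$. Then

$$d_{\mathcal M}(\mathrm{MH}(X))^2\le\lambda\|W^O\|^2\sum_k\|\Pi XW_k^V\|_F^2=\lambda\|W^O\|^2\|\Pi XW^V\|_F^2\le\lambda\kappa^2d_{\mathcal M}(X)^2 .$$

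For (5), fix two row indices and let $\delta_k$ be the difference of those rows of $A_kX$. Both rows lie in the convex hull of the rows of $X$, so $|\delta_k|\le\operatorname{diam}(X)$. Therefore $|\sum_k\delta_kW_k|$ is at most $\alpha\operatorname{diam}(X)$. It is also at most

$$\|W^O\|\Big(\sum_k|\delta_kW_k^V|^2\Big)^{1/2}\le\sqrt h\,\kappa\operatorname{diam}(X).\qquad∎$$

### A.4 Proof of Theorem 4

**Part (i).** The map $\mathrm{FF}$ is $(1+s^2)$-Lipschitz. By (3), $\Phi$ multiplies the distance between any two rows of $Z$ by at most $(1+s^2)/(\sigma_1\sigma_2)$. The same bound follows for $\operatorname{diam}$ and, by (2), for $d_{\mathcal M}$.

If $\lambda\le1$ in case (S), or $\lambda\le h$ in case (K), then (4) gives $d_{\mathcal M}(H_{l+1})\le v_*d_{\mathcal M}(H_l)$. Otherwise (5) gives $\operatorname{diam}(H_{l+1})\le v_*\operatorname{diam}(H_l)$. Iterate, and in the second case apply (2) at the two ends.

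**Part (ii).** We first construct a subspace $\mathcal E$ of vectors with zero coordinate mean, with $\dim\mathcal E\le2h$, and a matrix $Y$ with unit rows in $\mathcal E$ and $\mathbf 1^\top Y=0$. They will have the following property.

> $(*)$ For each $a'\in[0,a)$ there are vanilla attention weights obeying the chosen bound (S) or (K), with query, key and value maps vanishing on $\mathcal E^\perp$, such that $\lambda(A_k)\le\lambda$ and $\mathrm{MH}(Y)=a'Y$ on input $Y$.

*Case (S).* Let $\mathcal E$ be spanned by a unit vector $y$, and let $Y$ have rows $y,-y$. Take $W_k=s\,y^\top y$ and logits $\tau YY^\top$ with $\tau\ge0$. With $t=\tanh\tau$ we get $A_kY=tY$, $\lambda(A_k)=t^2$ and $\mathrm{MH}(Y)=hstY$. As $t$ ranges over $[0,1)$, this gives $(*)$. Replacing $s$ by $\kappa$ also settles case (K) for $h=1$.

*Case (K), $h\ge2$.* Identify $\mathcal E$ with $\mathbb C^h$ as a real Euclidean space, and use two coordinates of each head as a copy of $\mathbb C$. Let $\omega=e^{2\pi\mathrm i/h}$. The rows of $Y$ are $\omega^pe_j$ for $(j,p)\in\mathbb Z_h^2$. Head $k\in\mathbb Z_h$ uses the maps

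$$\text{key and value: }y\mapsto y_k,\qquad\text{query: }y\mapsto\tau\sum_j\omega^{jk}y_j,\qquad\text{output: }w\mapsto\frac{\kappa w}{\sqrt h}\sum_m\omega^{-mk}e_m .$$

Then $\|W^V\|=1$. Also $\|W^O\|=\kappa$, because the discrete Fourier transform is unitary.

In head $k$, the logit from token $(j,p)$ to token $(m,q)$ is $\tau\cos(2\pi(q-p-jk)/h)$ if $m=k$, and zero otherwise. Put

$$g_r=\frac{\sum_qe^{\tau\cos(2\pi q/h)}\omega^{rq}}{h^2-h+\sum_qe^{\tau\cos(2\pi q/h)}},\qquad t=g_1 .$$

These numbers are real. The value $t$ is continuous in $\tau$, equals $0$ at $\tau=0$, and tends to $1$ as $\tau\to\infty$. Head $k$ returns $t\omega^{p+jk}$ at token $(j,p)$. Summing the outputs over $k$ gives

$$\mathrm{MH}(Y)=\kappa\sqrt h\,t\,Y .$$

We next compute $\lambda(A_k)$. The columns with $m\ne k$ are constant, so $\Pi$ annihilates them. Up to the order of rows, the other columns form $h$ stacked copies of a symmetric circulant matrix with eigenvalues $g_0,\dots,g_{h-1}$. Centering removes $g_0$, so $\lambda(A_k)=h\max_{r\ne0}g_r^2$.

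Up to a positive factor, $(g_r)$ is the heat kernel of the cycle $\mathbb Z_h$. That is, it is the limit as $N\to\infty$ of the $N$-fold convolution of $(\zeta,1-2\zeta,\zeta)$, where $\zeta=\tau/(2N)$. For $\zeta\le1/4$, convolution with this kernel preserves the nonnegative even functions that are nonincreasing in the distance from $0$. Hence $0\le g_r\le g_1$ for $r\ne0$, and $\lambda(A_k)=ht^2$. Choosing $t=a'/(\kappa\sqrt h)<\min\{1,\sqrt{\lambda/h}\}$ proves $(*)$.

*The stack.* Increasing $\sigma_1$ only strengthens admissibility, so we may assume $v_*\le1$. Choose $a_l\in[0,a)$ with $\prod_l\frac{1+a_l}{1+a}\ge\frac12$. Since $d\ge2h+2$, there is a unit vector $u\perp\mathcal E$ with zero coordinate mean. We use $\gamma=1$ and $\beta=0$, and maintain

$$H_l=\sqrt d\,(c_l\mathbf 1u+\theta_lY),\qquad 0<\theta_l\le\theta_0 .$$

Block $l$ uses the weights of $(*)$ for $a_l$, with the queries divided by $d\theta_l^2$. Attention and the skip connection then multiply the $\mathcal E$-component by $1+a_l$. For $b\in\mathbb Ru$, all rows of $Z_l$ have zero mean and equal norm. Choose $b$ so that their standard deviation is exactly $\sigma_1$. Then $\mathrm{LN}_1$ divides them by $\sigma_1$.

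Let the nonzero columns of $F_1$ be $s$ times an orthonormal basis of $\mathcal E$, and let $F_2=F_1^\top$. Take $b_1$ so large that all ReLUs are active, and $b_2\in-b_1F_2+\mathbb Ru$. Then $\mathrm{FF}$ multiplies the $\mathcal E$-component by $1+s^2$ and adds a multiple of $u$. Choose that multiple so that the standard deviation is exactly $\sigma_2$.

Both choices are possible at every layer if $\theta_0$ is small enough that

$$(1+a)^2\theta_0^2<\sigma_1^2-\epsilon,\qquad (1+s^2)^2(1+a)^2\theta_0^2/\sigma_1^2<\sigma_2^2-\epsilon .$$

The block preserves the form of $H_l$, with $\theta_{l+1}=v_*\frac{1+a_l}{1+a}\theta_l\le\theta_l$. Since $d_{\mathcal M}(H_l)=\sqrt{nd}\,\theta_l$, the lower bound follows.

Finally, suppose the original $v_*$ exceeds $1$. Choose $a'<a$ with $(1+s^2)(1+a')\ge\sigma_1\sigma_2$, and increase $\sigma_1$ until equality holds. The block built from $a'$ has $\theta_1=\theta_0$. Its output satisfies $c_1^2=1-\theta_0^2-\epsilon/\sigma_2^2$, and we may choose $c_1>0$. Taking $c_0$ equal to this value gives $H_1=H_0\notin\mathcal M$. ∎

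### A.5 Proof of Theorem 5

**Part (i).** Let $d_P(X)=\|\Pi XP^{1/2}\|_F$. Put $X_0=\Pi H_l$ and $X_k=\Pi A_{l,k}X_0$, so that $\Pi Z_l=[X_0,\dots,X_h]\mathbf W_l$. By the pairwise formula in (2), then (6), and then $\|\Pi A_{l,k}\|^2\le\lambda$,

$$d_{P_{l+1}}(H_{l+1})^2\le d_{R_l}(Z_l)^2\le\sum_{k=0}^h\|X_kQ_{l,k}^{1/2}\|_F^2\le d_{P_l}(H_l)^2 .$$

Chain these inequalities and use $P_L=I$ and $P_0\preceq c^2I$.

**Part (ii), linearization.** On matrices with $\mathbf 1^\top X=0$, equipped with the Frobenius norm, define

$$\mathcal L_lX=\Big(X+\sum_k\Pi A_{l,k}XW_{l,k}\Big)J_l .$$

These operators are bounded uniformly in $n$ and in the admissible attention matrices.

Attention takes convex combinations and each $\Phi_l$ is Lipschitz. So all rows of $Z_l$ lie within $O(\delta)$ of $z_l$, again uniformly. On that ball, $z\mapsto\Phi_l(z)-zJ_l$ has Lipschitz constant $o(1)$ as $\delta\to0$. By (2) and (4),

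$$\|\Pi H_{l+1}-\mathcal L_l\Pi H_l\|_F\le o(1)\,d_{\mathcal M}(Z_l)\le o(1)\,d_{\mathcal M}(H_l).$$

Since $L$ is fixed and $\Pi H_0$ can point in any direction, the limit in the theorem equals

$$V'=\sup_{n,\,(A_{l,k})}\|\mathcal L_{L-1}\cdots\mathcal L_0\| .$$

The argument of part (i), applied to the linear maps $z\mapsto zJ_l$, gives $V'\le V_L$.

**Duality.** Put $\mathbf M_l=\mathbf W_lJ_l$, and regard $P_0,\dots,P_{L-1}$ as the linear functions of the $Q_{l,k}$ given in (6). Then $V_L^2$ is the infimum of $\tau\in\mathbb R$, over symmetric $Q_{l,k}$, subject to

$$P_0\preceq\tau I,\qquad\mathbf M_lP_{l+1}\mathbf M_l^\top\preceq\operatorname{diag}(Q_{l,0},\dots,Q_{l,h}).$$

Positive semidefiniteness of the variables is automatic, by backward induction from $P_L=I$.

This program is bounded below by $0$. It is strictly feasible: choose large multiples of $I$, going backward in $l$. By the semidefinite duality theorem, a strictly feasible program that is bounded below has the same value as its dual, and the dual optimum is attained.

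Introduce multipliers $G_0\succeq0$ and $\Gamma_l\succeq0$, and write $G_{l+1}=\mathbf M_l^\top\Gamma_l\mathbf M_l$. Let $\Gamma_l^{kk}$ denote the diagonal $d\times d$ blocks of $\Gamma_l$. The Lagrangian is

$$\operatorname{tr}G_L+\tau(1-\operatorname{tr}G_0)+\sum_{l<L}\Big(\langle G_l-\Gamma_l^{00},Q_{l,0}\rangle+\sum_{k\ge1}\langle\lambda G_l-\Gamma_l^{kk},Q_{l,k}\rangle\Big).$$

An optimal dual solution therefore satisfies

$$\operatorname{tr}G_0=1,\qquad\Gamma_l^{00}=G_l,\qquad\Gamma_l^{kk}=\lambda G_l\quad(k\ge1),\qquad\operatorname{tr}G_L=V_L^2 .$$

**From the dual solution to rotations.** Let $m=(h+1)d$, and choose $Y_0\in\mathbb R^{m\times d}$ with $Y_0^\top Y_0=G_0$. Suppose $Y_l^\top Y_l=G_l$. Factor $\Gamma_l=C^\top C$ with $C=[C_0,\dots,C_h]\in\mathbb R^{m\times m}$.

Two matrices of the same shape with the same Gram matrix differ by an orthogonal left factor. We may therefore assume $C_0=Y_l$, and we have $C_k=\sqrt\lambda\,U_{l,k}Y_l$ with $U_{l,k}$ orthogonal. The matrix

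$$Y_{l+1}=C\mathbf M_l=\Big(Y_l+\sqrt\lambda\sum_kU_{l,k}Y_lW_{l,k}\Big)J_l$$

has Gram matrix $G_{l+1}$. In particular, $\|Y_0\|_F=1$ and $\|Y_L\|_F=V_L$.

**From rotations to attention.** Take $E$ from Lemma 1, and let $A_{l,k}$ be the matrix it provides for $U_{l,k}$. Since $\Pi E=E$, we have $\mathcal L_l(EY_l)=EY_{l+1}+O(\eta)$, with constants independent of $n$. The $\mathcal L_l$ are uniformly bounded, so

$$\mathcal L_{L-1}\cdots\mathcal L_0(EY_0)=EY_L+O(\eta).$$

As $\eta\to0$, we have $\|EY_0\|_F\to1$ and $\|EY_L\|_F\to V_L$. Hence $V'\ge V_L$. ∎

### A.6 Proof of Theorem 6

Put $M_0=J$ and $M_k=W_kJ$.

**Part (i).** Every output row has the form

$$\Psi(y_0,\dots,y_h)=\Phi\Big(y_0+\sum_{k\ge1}y_kW_k+b\Big),$$

where the $y_k$ lie in the convex hull of the input rows. We have $\Psi(u,\dots,u)=u$, and the derivative there is $(y_k)\mapsto\sum_{k\ge0}y_kM_k$.

Take the norm $N$ of Lemma 2(a) for some $t\in(\rho,r)$. Since $\Psi$ is $C^1$ near $(u,\dots,u)$,

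$$N\big(\Psi(y_0,\dots,y_h)-\Psi(y_0',\dots,y_h')\big)\le r\max_kN(y_k-y_k')$$

whenever all arguments lie in a small $N$-ball around $u$. Rows that start in this ball stay in it, and their $N$-diameter shrinks by the factor $r$ at each layer. Equivalence of norms on $\mathbb R^d$ proves (i).

**A reference token.** Given any trajectory on $n$ tokens, append a token at $u$ that attends only to itself and receives no other attention. It stays at $u$ and leaves the other rows unchanged. By (2), the enlarged trajectory $\tilde H_L$ satisfies

$$\|H_L-\mathbf 1u\|_F\le\sqrt{n+1}\;d_{\mathcal M}(\tilde H_L)\le\sqrt{n+1}\;D_{n+1}(L).\tag{10}$$

**Extremal orbits.** Let $0<r<\rho$, and repeat the attention matrices of Lemma 2(b) periodically. Let $\mathcal G$ be the nonlinear map given by one period of $m$ blocks, in the coordinates $X=H-\mathbf 1u$. Then $\mathcal G(0)=0$, and its derivative $\Lambda$ at $0$ has spectral radius $\mu\ge r^m$.

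Fix $0<\nu<r^m$. We apply the standard invariant-cone argument. Split $X=X_++X_-$ along the real spectral subspace of the eigenvalues of modulus $\mu$ and its invariant complement. There are norms on these subspaces, and numbers $\mu_+>\max\{\mu_-,\nu\}$, such that

$$|\Lambda X_+|\ge\mu_+|X_+|,\qquad|\Lambda X_-|\le\mu_-|X_-|.$$

Use the norm $|X|=\max\{|X_+|,|X_-|\}$. Choose $\xi>0$ with $\mu_+-\xi\ge\max\{\nu,\mu_-+\xi\}$, and a ball $\mathcal B$ around $0$ on which $|\mathcal G(X)-\Lambda X|\le\xi|X|$.

A point of $\mathcal B$ in the cone $|X_-|\le|X_+|$ is mapped into the cone, and its norm is multiplied by at least $\nu$. For $X$ in the cone we thus have

$$|\mathcal G^j(X)|\ge\nu^j|X|\quad\text{as long as }X,\dots,\mathcal G^{j-1}(X)\in\mathcal B.\tag{11}$$

**Part (ii).** Choose $r>1$ and $\nu>1$. By (11), every nonzero orbit starting in the cone leaves $\mathcal B$. By continuity, the exit time tends to infinity as $X\to0$. Appending the reference token and using (10) proves the claim.

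**Part (iii).** By (ii), $\rho\le1$. By (10), for each $n$ all trajectories converge to $\mathbf 1u$, uniformly in the input and the attention matrices.

If $\rho<1$, part (i) applies after a fixed number of layers and gives $\limsup_LD_n(L)^{1/L}\le\rho$. If $\rho=1$, the same bound holds because $D_n(L)\to0$.

For the reverse inequality we may assume $\rho>0$. Take $r$, $\nu$ and $\mathcal G$ as above. By uniform convergence, there is $j_0$ such that every orbit of $\mathcal G$ lies in $\mathcal B$ from time $j_0$ on. By continuity, the orbit of a sufficiently small nonzero $X$ in the cone also lies in $\mathcal B$ before time $j_0$.

Hence (11) holds for all $j$, and (10) gives $D_{n+1}(jm)\ge c\,\nu^j$ for some $c>0$. Let $\nu\uparrow r^m$ and then $r\uparrow\rho$. ∎
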